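# Sharp lower bounds for nonlinear importance sampling with weights from a multinomial particle filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear importance sampling (NIS) estimates the parameters of a state-space model from $M$ samples. Their weights are computed by a bootstrap filter with $N$ particles, and the $M_c$ largest are clipped. Míguez, Mariño and Vázquez proved that it converges as $M\to\infty$ for any fixed $N$. We determine the least possible price of keeping $N$ fixed. Let $R$ be the number of observations and $D$ the Kullback–Leibler divergence of the posterior law of the state path from its prior law. For every model with bounded observation densities, multinomial resampling at each step gives a likelihood estimate with relative second moment at least $(1+(e^{D/R}-1)/N)^R$. No mixing is assumed. Equality is attained for all $N$, $R$ and $D$, by a model that also minimises the entropy of the estimate and its moments of all orders between 1 and 2. A bound exponential in $D/N$ holds under any rule for choosing the resampling times. When a Rényi divergence of order below one grows linearly in $R$, we obtain the optimal exponent in the sample size that the clipped weights need to recover the posterior mass. An example shows that the variance bound fails for residual resampling.

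**Keywords:** importance sampling; particle filters; state-space models; lower bounds; Rényi divergence.

## 1. Introduction

Bayesian inference on the static parameters of a state-space model requires a likelihood that can rarely be evaluated. A common remedy is to replace it by the unbiased estimate of a particle filter. Particle Markov chain Monte Carlo [3] and importance sampling (IS) with estimated weights [4] both do so, and both target the true posterior for any number of particles $N$. This property is known as *exact approximation*.

The nonlinear population Monte Carlo (NPMC) method [2] is an iterated IS scheme that clips its largest weights. Míguez, Mariño and Vázquez [1] proved exact approximation for its basic step, NIS. If the weights are bounded and $M_c\le\sqrt M$, the error for a bounded test function is almost surely at most a finite random multiple of $M^{-1/2+\epsilon}$. Two questions remain:

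- How small can the constant in the Monte Carlo rate be for a given $N$?
- How large must $M$ be before convergence begins?

Much is known for mixing models, including upper bounds on the variance of the likelihood estimate [5], a lognormal limit when $N\propto R$ [6] and the existence of a growth rate of the variance for fixed $N$ [7]. There are also lower bounds for particular hard instances [8].

Lower bounds that hold for *every* model are our concern here. For plain IS, the second moment of the weights is at least the exponential of a Kullback–Leibler (KL) divergence [9], which under a concentration condition also gives the required sample size [10]. For methods that resample, the closest results we know concern the limit $N\to\infty$. The asymptotic relative variance of adaptive multilevel splitting is at least minus the logarithm of the target probability [11, Corollary 2.10]. Fan et al. [12, Section 3.5] bound that of a filter with $R$ blocks and multinomial resampling below by $R(e^{D/R}-1)$. These limits do not cover the regime of [1], where $N$ is fixed.

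In this paper we solve the extremal problem at finite $N$, for bounded observation densities and multinomial resampling. When the filter resamples at every step, the least noisy estimate for given $R$ and $D$, as measured by entropy or by moments of order between 1 and 2, is a product of scaled binomial variables (Theorem 1). A slightly weaker bound holds for arbitrary resampling times (Theorem 2). Theorems 3 and 4 then answer the two questions with bounds that no choice of proposal can avoid. The binomial product is familiar from idealised multilevel splitting [13]; what we add is its extremality among all models. Our proofs borrow the idea of iterating a one-step norm inequality from hypercontractivity [14], and that of a separately concave majorant from Burkholder [15].

Section 2 introduces the model and the filter, and Section 3 the sampler. Section 4 contains the analysis. Section 5 shows that the bounds are attained and that the resampling scheme matters. Section 6 concludes.

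## 2. Background and problem statement

### 2.1. State-space model

The state $\{x_n\}$ is a Markov chain with initial law $\mathcal K_0$ and kernels $\mathcal K_{n,\theta}$. The parameter $\theta\in\mathsf S$ has prior density $p_0$. The observations $y_1,\dots,y_R$ are fixed, and $G_n(x)=l_{n,\theta}(y_n|x)$ is the conditional density of $y_n$ given $x_n=x$. We omit $\theta$ when it is held fixed.

Let $P$ be the prior law of $x_{0:R}$ and put
$$L=\prod_{n=1}^RG_n(x_n),\qquad \ell=E_P[L].$$
Then $\ell=\ell(\theta)$ is the likelihood, and the posterior law of the path has density $L/\ell$ with respect to $P$. The posterior of the parameter is $\mu(d\theta)=p(\theta)d\theta$, with $p\propto\ell p_0$. We write $(f,\mu)=\int f\,d\mu$.

### 2.2. The bootstrap filter

Fix $N\ge2$. Draw $x_0^1,\dots,x_0^N$ independently from $\mathcal K_0$ and set $\omega_0^i=1$. For $n=1,\dots,R$:

1. **Propagation.** Draw $\tilde x_n^i\sim\mathcal K_n(\cdot|x_{n-1}^i)$ independently. Set $\tilde\omega_n^i=\omega_{n-1}^iG_n(\tilde x_n^i)$, $\bar\omega_n=\frac1N\sum_i\tilde\omega_n^i$ and $u_n^i=\tilde\omega_n^i/(N\bar\omega_n)$.
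2. **Optional resampling.** Either keep $(x_n^i,\omega_n^i)=(\tilde x_n^i,\tilde\omega_n^i)$ for all $i$, or draw the $x_n^i$ independently from $\sum_ju_n^j\delta_{\tilde x_n^j}$ and set every $\omega_n^i=\bar\omega_n$.

The likelihood estimate is $\ell^N=\bar\omega_R$. If all weights vanish, they stay zero.

The *standard filter*, used in [1], resamples at every step. In an *adaptive filter*, the choice in step 2 may depend on everything drawn so far, for example through the effective sample size. The standard filter is a special case.

### 2.3. Problem statement

For a bounded random variable $X\ge0$ with mean one, define
$$\mathsf H_\beta(X)=\frac{\log E[X^\beta]}{\beta-1}\quad(\beta>0,\ \beta\ne1),\qquad \mathsf H_1(X)=E[X\log X].$$
This is continuous and nondecreasing in $\beta$. We call $\mathsf H_1(X)$ the entropy of $X$. Set
$$W=\ell^N/\ell,\qquad D_\rho=\mathsf H_\rho(L/\ell),\qquad D=D_1,$$
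where $L$ is taken under $P$. Thus $D_\rho$ is the Rényi divergence of order $\rho$ of the posterior path law from the prior, and $D$ is the KL divergence. Averaged over data generated by the model, $D$ is the mutual information between states and observations.

We seek the best lower bounds on $\mathsf H_\beta(W)$ in terms of these divergences, and their consequences for the following sampler.

## 3. Algorithm

Let $q$ be a proposal density that is positive on $\mathsf S$, and let $1\le M_c\le M$. NIS takes three steps.

1. Draw $\theta^1,\dots,\theta^M$ independently from $q$, and run an independent filter for each.
2. Compute weights $w^i\propto\ell^N(\theta^i)p_0(\theta^i)/q(\theta^i)$. Let $\tau$ be the $M_c$-th largest and set $\hat w^i=\min(w^i,\tau)$.
3. Return $\mu^M=\sum_i\hat w^i\delta_{\theta^i}/\sum_i\hat w^i$, defined arbitrarily if $\tau=0$.

NPMC repeats these steps, fitting each proposal to the previous output.

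Clipping commutes with scaling, so in the analysis we take $w^i=W^ip(\theta^i)/q(\theta^i)$, which has mean one. For $A\subseteq\mathsf S$, put
$$\hat Z(A)=\frac1M\sum_{i=1}^M\hat w^i1_A(\theta^i).$$
Then $\mu^M(A)=\hat Z(A)/\hat Z(\mathsf S)$. Without clipping, $\hat Z(A)$ is unbiased for $\mu(A)$. The quantity $\hat Z(\mathsf S)$ is the ratio of the estimated to the true model evidence.

## 4. Analysis

### 4.1. Notation

We use two exponents, $\beta\in(0,2]\setminus\{1\}$ and $r>0$, which always lie on the same side of 1. **The symbol $\succeq$ means $\ge$ if $\beta>1$ and $\le$ if $\beta<1$.** For $z\in[0,\infty)^N$, let
$$\Phi(z)=\Big(\frac1N\sum_{i=1}^N(z^i)^{1/r}\Big)^\beta .$$

For $d\ge0$, let $B$ be binomial with parameters $N$ and $e^{-d}$, and define
$$V_d=\frac{e^dB}{N},\qquad I_N(d)=E[V_d\log V_d].$$

To each particle we attach a score. Let $\psi_n(x)=E_P[\prod_{k>n}G_k(x_k)^r\mid x_n=x]$ and
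$$z_n^i=(\omega_n^i)^r\psi_n(x_n^i),\qquad \tilde z_n^i=(\tilde\omega_n^i)^r\psi_n(\tilde x_n^i).$$
Since $\psi_R=1$, we have $\Phi(\tilde z_R)=(\ell^N)^\beta$. The scores have three properties.

- **(S1)** The $z_0^i$ are i.i.d. with mean $E_P[L^r]$.
- **(S2)** Given the past, propagation produces independent $\tilde z_n^i$ with means $z_{n-1}^i$.
- **(S3)** Given the past, resampling produces i.i.d. $z_n^i$, whose mean $m_n$ satisfies $m_n^{\beta/r}\succeq\Phi(\tilde z_n)$.

The first two follow from the definition of $\psi_n$. The third is Jensen's inequality:
$$m_n^{1/r}=\bar\omega_n\Big(\sum_ju_n^j\psi_n(\tilde x_n^j)\Big)^{1/r}\succeq\bar\omega_n\sum_ju_n^j\psi_n(\tilde x_n^j)^{1/r}=\frac1N\sum_j(\tilde z_n^j)^{1/r}.$$
With $r=1$, the same calculations show that the average score is a martingale. This recovers the familiar identity $E[W]=1$.

### 4.2. Assumptions and preliminary results

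**Assumption 1.** The functions $G_n\ge0$ are bounded uniformly in $x$ and $\theta$, and $\ell(\theta)>0$ on $\mathsf S$.

**Assumption 2.** The ratio $p_0/q$ is bounded on $\mathsf S$.

These are the assumptions of [1], except that we allow $G_n$ to vanish. Assumption 1 is in force throughout. Assumption 2 is used only in Theorem 3.

The first lemma compares an arbitrary sample mean with a binomial one.

**Lemma 1.** *Fix $d\ge0$ and let $S$ be binomial with parameters $N-1$ and $e^{-d}$. Put*
$$g(v)=E[(v+S)^\beta],\qquad\Delta=g(1)-g(0),\qquad r=g'(1)/\Delta .$$
*There are numbers $\varepsilon_\beta\ge0$, depending only on $\beta$, $N$ and $d$, such that all bounded i.i.d. $z^1,\dots,z^N\ge0$ satisfy*
$$E[\Phi(z)]\succeq\big(E[V_d^\beta]+\varepsilon_\beta\big)\,e^{-\beta(1-1/r)d}\,(E[z^1])^{\beta/r}.\tag{1}$$
*One can take $\varepsilon_\beta=0$ if $\beta>1$ or $d=0$. For any fixed $d$, one can take $\varepsilon_\beta=o(1-\beta)$ as $\beta\uparrow1$.*

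**Proof.** The function $g$ is increasing. It is strictly convex for $\beta>1$ and strictly concave for $\beta<1$, so $r$ lies on the same side of 1 as $\beta$. Also, $r$ is smooth in $\beta$ and equals 1 at $\beta=1$.

The case $E[z^1]=0$ is trivial, and both sides of (1) are homogeneous of the same degree. We may therefore assume $E[z^1]=e^{-d}$. Let $v^i=(z^i)^{1/r}$, with average $\bar v$, and take $S$ independent of these variables.

*Step 1: linearisation at the Bernoulli law.* Consider the linear functional
$$\Lambda(\phi)=E\phi(\bar v)-E\phi(B/N)-N\Big[E\phi\Big(\frac{v^1+S}N\Big)-E\phi(B/N)\Big].$$
It vanishes on affine functions. For $\phi(x)=e^{-tx}$, put $a=E[e^{-tv^1/N}]$ and $c=1-e^{-d}+e^{-d}e^{-t/N}$. Then
$$\Lambda(\phi)=a^N-c^N-Nc^{N-1}(a-c)\ge0 .$$
Up to a positive constant, $x^\beta$ equals $\int_0^\infty(1-e^{-tx})t^{-1-\beta}dt$ if $\beta<1$, and $\int_0^\infty(e^{-tx}-1+tx)t^{-1-\beta}dt$ if $1<\beta<2$. Hence $\Lambda(x^\beta)\succeq0$, and the case $\beta=2$ follows by continuity.

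Now $E[(B/N)^\beta]=N^{-\beta}(g(0)+e^{-d}\Delta)$ and $E[(v^1)^r]=e^{-d}$. Therefore
$$E[\Phi(z)]\succeq e^{-\beta d}E[V_d^\beta]+N^{1-\beta}E[h(v^1)],\qquad h(v)=g(v)-g(0)-\Delta v^r.\tag{2}$$

*Step 2: the sign of $h$ when $\beta>1$ or $d=0$.* We have $h(0)=h(1)=0$ and $h'(v)=g'(v)-g'(1)v^{r-1}$. So $h'(e^x)/(\beta-1)$ has the sign of
$$k(x)=\frac{\log g'(e^x)-\log g'(1)-(r-1)x}{\beta-1}.$$
This function is strictly convex. If $d=0$, it is $\log(e^x+N-1)$ plus an affine function. If $\beta>1$, then $g'(e^x)$ is a positive combination of the log-convex functions $(e^x+j)^{\beta-1}$, at least one of which has $j\ge1$ and is strictly log-convex.

The function $k$ vanishes at 0 and, by Rolle's theorem, at some $x_0<0$. It is thus positive, negative and positive on the three resulting intervals. Consequently $h/(\beta-1)$ rises from 0, returns to 0 at $v=1$, and rises again. So $h\succeq0$, and (2) gives (1) with $\varepsilon_\beta=0$.

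*Step 3: the case $\beta<1$, $d>0$.* By (2), we may take $\varepsilon_\beta=e^{\beta d}N^{1-\beta}\sup h$. Subadditivity of $x^\beta$ gives $h(v)\le v^\beta-\Delta v^r$. Moreover,
$$\Delta\,(r/\beta-1)=E\big[S^\beta-S(1+S)^{\beta-1}\big]>0 ,$$
so $r>\beta$ and $\sup h<\infty$.

As $\beta\uparrow1$, the last expectation is asymptotic to $(1-\beta)E[S\log(1+1/S);S\ge1]$, a positive multiple of $1-\beta$. Since $\log\Delta=O(1-\beta)$, there is a fixed $v_*$ such that $h\le0$ on $[v_*,\infty)$ for all $\beta<1$ close to 1.

On $[0,v_*]$, the derivative $\partial h/\partial\beta$ is jointly continuous in $(\beta,v)$, and $h\equiv0$ at $\beta=1$. So $h/(\beta-1)$ converges uniformly there as $\beta\to1$, to the same limit from both sides. By Step 2 this limit is nonnegative. Hence $\sup h=o(1-\beta)$ as $\beta\uparrow1$. ∎

The next lemma carries (1) through the filter.

**Lemma 2.** *For the standard filter, with $d$, $r$ and $\varepsilon_\beta$ as in Lemma 1,*
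$$\log E[W^\beta]\succeq R\log\big(E[V_d^\beta]+\varepsilon_\beta\big)+\beta(1-1/r)(D_r-Rd).\tag{3}$$

**Proof.** Let $C$ be the factor multiplying $(E[z^1])^{\beta/r}$ in (1). Condition on the filter just before the resampling at time $n<R$. The pairs $(x_n^i,\tilde x_{n+1}^i)$ are then i.i.d., so the $\tilde z_{n+1}^i$ are i.i.d. with mean $m_n$. Lemma 1 and (S3) give
$$E[\Phi(\tilde z_{n+1})]\succeq C\,E[m_n^{\beta/r}]\succeq C\,E[\Phi(\tilde z_n)].$$
Likewise, $E[\Phi(\tilde z_1)]\succeq C(E_P[L^r])^{\beta/r}$. Thus $E[(\ell^N)^\beta]\succeq C^R(E_P[L^r])^{\beta/r}$. Substituting $E_P[L^r]=\ell^re^{(r-1)D_r}$ proves (3). ∎

When resampling is skipped, the scores are no longer conditionally identically distributed. The following function then replaces Lemma 1.

**Lemma 3.** *Let $\gamma=\beta(1-\beta)/(2N+1)$ and $1/r=1+\gamma/\beta$. Define $U(0)=0$ and otherwise*
$$U(z)=\Big(\frac1N\sum_iz^i\Big)^{\beta-\gamma}\Big(\frac1N\sum_i(z^i)^2\Big)^{\gamma}.$$
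*Then $U(m,\dots,m)=m^{\beta/r}$ and $\Phi\succeq U$. In each coordinate separately, $U$ is convex if $\beta>1$ and concave if $\beta<1$.*

**Proof.** The first identity is immediate. The function $U$ is homogeneous of degree $\beta/r>0$ and continuous, so we may assume that all $z^i>0$.

The function $t\mapsto\log(\frac1N\sum_i(z^i)^t)$ is convex. At $t=1/r$ it equals $\beta^{-1}\log\Phi$, while the line through its values at 1 and 2 equals $\beta^{-1}\log U$. We have $1/r\in(1,2)$ if $\beta<1$, and $1/r\in(0,1)$ if $\beta>1$. This proves $\Phi\succeq U$.

Let $S_j=\sum_i(z^i)^j$, $a=\beta-\gamma$ and $y=z^1S_1/S_2$. Differentiating twice in $z^1$ gives
$$S_1^2\,U''/U=a^2-a+4a\gamma y-4\gamma(1-\gamma)y^2+2\gamma S_1^2/S_2 .$$
Complete the square, and use $a(1-\beta)/\gamma=2N+\beta$ and $S_1^2\le NS_2$:
$$\frac{1-\gamma}{\gamma}\,\frac{S_1^2U''}{U}=2(1-\gamma)\frac{S_1^2}{S_2}-(2N+\beta)-\big(a-2(1-\gamma)y\big)^2\le-\beta-2N\gamma .$$
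The right side is negative for $0<\beta\le2$. Since $\gamma<1$, $U''$ has the sign of $-\gamma$, which is that of $\beta-1$. ∎

### 4.3. Lower bounds on the noise of the weights

**Theorem 1.** *Under Assumption 1, the standard filter has the following properties.*

*(i) For $1\le\beta\le2$,*
$$\mathsf H_\beta(W)\ge R\,\mathsf H_\beta(V_{D/R}).$$
*In particular,*
$$E[W^2]\ge\Big(1+\frac{e^{D/R}-1}{N}\Big)^R\ge e^{D/N},\qquad E[W\log W]\ge R\,I_N(D/R).\tag{4}$$

*(ii) Let $d,\eta>0$ and $0<\rho<1$. There is $\beta\in(0,1)$, depending only on $N,d,\eta,\rho$, such that $D_\rho\ge dR$ implies $\mathsf H_\beta(W)\ge R(I_N(d)-\eta)$.*

**Proof.** (i) For $\beta>1$, take $d=D/R$ in (3). Then $\varepsilon_\beta=0$, and the last term is nonnegative because $r>1$ and $D_r\ge D$. Divide by $\beta-1$. The case $\beta=1$ follows by continuity. For (4), note that $E[V_d^2]=1-\frac1N+\frac1Ne^d\ge e^{d/N}$.

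(ii) For $\beta<1$ close to 1 we have $\rho\le r<1$, so the last term in (3) is nonpositive. Also
$$E[V_d^\beta]+\varepsilon_\beta=1-(1-\beta)I_N(d)+o(1-\beta),$$
with a remainder that depends neither on the model nor on $R$. Divide (3) by $\beta-1$ and take $\beta$ close enough to 1. ∎

The next bound does not involve $R$, and it covers every rule for the resampling times.

**Theorem 2.** *Under Assumption 1, every adaptive filter satisfies, for $0<\beta\le2$,*
$$\mathsf H_\beta(W)\ge\kappa D_r,\qquad \frac1r=1+\frac{(1-\beta)\kappa}{\beta},\tag{5}$$
*with $\kappa=\beta/(2N+1)$. For the standard filter, (5) also holds with $\kappa=\kappa_N(\beta)$, where*
$$\kappa_N(\beta)=\frac{N-N(1-1/N)^\beta-\beta}{1-\beta},\qquad\kappa_N(1)=1+(N-1)\log(1-1/N).$$

**Proof.** Let $\beta\ne1$ and take $U$ and $r$ from Lemma 3. Jensen's inequality, applied to one coordinate at a time, gives $E[U(z)]\succeq U(E[z])$ whenever $z$ has independent coordinates. By (S1) and (S2),
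$$E[U(z_0)]\succeq(E_P[L^r])^{\beta/r},\qquad E[U(\tilde z_n)]\succeq E[U(z_{n-1})].$$
Now condition on the past, including the decision taken at time $n$. If the filter does not resample, then $z_n=\tilde z_n$. If it does, (S3) and Lemma 3 give
$$E[U(z_n)\mid\text{past}]\succeq m_n^{\beta/r}\succeq\Phi(\tilde z_n)\succeq U(\tilde z_n).$$
Combining these inequalities,
$$E[(\ell^N)^\beta]=E[\Phi(\tilde z_R)]\succeq E[U(\tilde z_R)]\succeq(E_P[L^r])^{\beta/r}.$$
Hence $\log E[W^\beta]\succeq\beta(1-1/r)D_r=(\beta-1)\kappa D_r$, which is (5).

For the standard filter, take $d=0$ in (3). Then $V_0=1$ and $\beta/r=N-N(1-1/N)^\beta$, which gives (5) with $\kappa_N(\beta)$. In both cases, $\beta=1$ follows by continuity. ∎

**Remark 1.** The proofs use only that the $G_n$ are bounded nonnegative functions of a Markov chain. They therefore apply to guided and auxiliary filters with bounded incremental weights, with $P$ the law of the proposal chain. The divergences depend on the $G_n$ only through their product. Look-ahead factors that cancel in this product cannot beat the bounds, although a better proposal chain can reduce $D$.

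**Remark 2.** Use $E[\log W]\le\beta^{-1}\log E[W^\beta]$ and let $\beta\downarrow0$ in (5). This gives
$$\log\ell-E[\log\ell^N]\ge\frac{D_r}{2N+1},\qquad r=\frac{2N+1}{2N+2},$$
a lower bound on the gap of the filtering variational objective of [16].

### 4.4. The price of exact approximation

We first bound the constant in the Monte Carlo rate. The variance formula for IS with estimated weights and its minimisation over $q$ are known [4, 17]; the new ingredient is (4).

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $M_c\le\sqrt M$, and use the standard filter. For bounded $f$, write $\bar f=f-(f,\mu)$. As $M\to\infty$, $\sqrt M\,(\bar f,\mu^M)$ converges in law to $\mathcal N(0,\sigma^2)$, where, whatever the proposal,*
$$\sigma\ge\int|\bar f(\theta)|\Big(1+\frac{e^{D(\theta)/R}-1}{N}\Big)^{R/2}\mu(d\theta)\ge\int|\bar f(\theta)|\,e^{D(\theta)/(2N)}\mu(d\theta).$$

**Proof.** The $w^i$ are i.i.d. with a finite essential supremum $w_*>0$. Since $M_c/M\to0$, the law of large numbers gives $\tau\to w_*$ almost surely. Hence
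$$\sum_i(w^i-\hat w^i)\le M_c(w_*-\tau)=o(\sqrt M).$$
The central limit theorem and Slutsky's lemma now give the Gaussian limit, with $\sigma^2=\int\bar f^2\,E[W_\theta^2]\,p^2/q\;d\theta$. By the Cauchy–Schwarz inequality, $\sigma\ge\int|\bar f|\,(E[W_\theta^2])^{1/2}d\mu$. Apply (4). ∎

A large variance could be due to rare large weights, which clipping is designed to remove. The next theorem holds in probability and shows that the difficulty remains. We consider a sequence of problems indexed by $R\to\infty$. The model, data, proposal, set $A$, $M$ and $M_c$ may depend on $R$, while $N$ is fixed.

**Theorem 4.** *Use the standard filter, and let Assumption 1 hold for each $R$. Suppose that $D_\rho(\theta)\ge dR$ on $A\subseteq\mathsf S$, for fixed $\rho\in(0,1)$ and $d>0$. If*
$$\limsup_{R\to\infty}\frac1R\log\frac M{M_c}<I_N(d),\tag{6}$$
*then $\hat Z(A)\to0$ in probability, uniformly over proposals.*

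*If also $M\to\infty$, $M_c\le\sqrt M$ and $\Pr(w^1\ge\delta)\ge\delta$ for a fixed $\delta>0$, then $\mu^M(A)\to0$ in probability.*

**Proof.** Choose $\eta>0$ so that the left side of (6) is below $I_N(d)-\eta$, and take $\beta$ from Theorem 1(ii). Since $\min(w,\tau)\le\tau^{1-\beta}w^\beta$,
$$\hat Z(A)\le\tau^{1-\beta}Y,\qquad Y=\frac1M\sum_i(w^i)^\beta1_A(\theta^i).$$
From $M_c\tau\le\sum_iw^i$ we get $E[\tau]\le M/M_c$. Hölder's inequality gives $\int q^{1-\beta}p^\beta\le1$, and so
$$E[Y]=\int_Aq^{1-\beta}p^\beta E[W_\theta^\beta]\,d\theta\le e^{-(1-\beta)R(I_N(d)-\eta)}.$$
Apply Markov's inequality to $\tau$ and to $Y$. With probability at least $1-2/R$,
$$\hat Z(A)\le R^2\Big(\frac M{M_c}\,e^{-R(I_N(d)-\eta)}\Big)^{1-\beta}.$$
This bound tends to zero and does not involve $q$.

Under the additional conditions, with probability tending to one, at least $\delta M/2\ge M_c$ weights are at least $\delta$. Then $\tau\ge\delta$ and $\hat Z(\mathsf S)\ge\delta^2/2$, which proves the second claim. ∎

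**Remark 3.** The first claim applies to any iteration of NPMC, by conditioning on the earlier ones. The second needs some extra condition, because a loss common to all $\theta$ cancels in $\mu^M$. Ours holds when a region of proposal probability at least $\delta$ has an exactly computed likelihood and $p/q\ge\delta$. For adaptive filters, the same proof works with $d/(2N+1)$ in place of $I_N(d)$, by Theorem 2.

The particle Metropolis–Hastings (pMH) algorithm, which [1] compares with NPMC, meets a similar obstruction.

**Corollary 1.** *Under Assumption 1, for any adaptive filter and any proposal density $k(\theta'|\theta)$, the acceptance rate of pMH in stationarity is at most*
$$\int\exp\Big(-\frac{D_r(\theta)}{4N+2}\Big)\mu(d\theta),\qquad r=\frac{4N+2}{4N+3}.$$

**Proof.** In stationarity, $\theta\sim\mu$ and the current estimate has the size-biased law of $W_\theta$ [3]. The acceptance rate is therefore
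$$\iint E\min\{p(\theta)k(\theta'|\theta)W_\theta,\ p(\theta')k(\theta|\theta')W'_{\theta'}\}\,d\theta\,d\theta',$$
with independent $W_\theta$ and $W'_{\theta'}$. Bound the minimum by the geometric mean and apply the Cauchy–Schwarz inequality. The result is at most $\int(E\sqrt{W_\theta})^2d\mu=\int e^{-\mathsf H_{1/2}(W_\theta)}d\mu$. Now use (5). ∎

## 5. Examples

### 5.1. A model that attains the bounds

Fix $d\ge0$. Let the $x_n$ be independent and uniform on $[0,1)$, and let $y_n=x_n+e_n \pmod 1$, with independent noise $e_n$ uniform on $[0,e^{-d}]$. We call this the *circle model*.

To add a parameter, take $\mathsf S=[0,1]$, $p_0=q=1$ and $A=[0,\frac12]$. Use the given $d$ for $\theta\in A$, and $d=0$ elsewhere. Then $\ell\equiv1$ and $\mu(A)=\frac12$.

**Proposition 1.** *The following statements hold for every data record.*

*(i) The circle model has $D_\rho=dR$ for all $\rho$, and $\mathsf H_\beta(W)=R\,\mathsf H_\beta(V_d)$. Thus Theorem 1(i) is attained for all $N$, $R$ and $D$.*

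*(ii) The constant $\kappa_N(\beta)$ in Theorem 2 cannot be increased, whichever order of Rényi divergence is used.*

*(iii) Let $d>0$, $M\to\infty$ and $M_c\le\sqrt M$. If (6) holds, then $\mu^M(A)\to0$ in probability. If $\liminf R^{-1}\log(M/M_c)>I_N(d)$, then $(f,\mu^M)\to(f,\mu)$ in probability for every bounded $f$.*

**Proof.** (i) Under $P$, $L$ equals $e^{dR}$ with probability $e^{-dR}$ and is zero otherwise. Propagated particles are uniform whatever their ancestors, so $W$ is a product of $R$ independent copies of $V_d$.

(ii) As $d\downarrow0$, we have $\Pr(B=N-1)=Nd+O(d^2)$ and $\Pr(B\le N-2)=O(d^2)$. Therefore
$$E[V_d^\beta]=1+(\beta-1)\kappa_N(\beta)d+O(d^2),\qquad I_N(d)=\kappa_N(1)d+O(d^2).$$
It follows that $\mathsf H_\beta(W)/D_\rho\to\kappa_N(\beta)$.

(iii) The first claim is Theorem 4 with $\delta=\frac12$. For the second, $E[(w^1)^\beta]\le(E[V_d^\beta])^R$ for $\beta>1$. So we can choose $\beta\in(1,2]$ such that
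$$\zeta_R=(M_c/M)^{\beta-1}E[(w^1)^\beta]\to0 .$$
Clipping alters at most $M_c$ weights, so Hölder's inequality gives $E[(\frac1M\sum_i(w^i-\hat w^i))^\beta]\le\zeta_R$.

Independent centred variables satisfy $E|\sum_iX_i|^\beta\le2\sum_iE|X_i|^\beta$ for $1\le\beta\le2$ [18]. Hence
$$E\Big|\frac1M\sum_if(\theta^i)w^i-(f,\mu)\Big|^\beta=O(\zeta_R).$$
Apply both estimates to $f$ and to the constant 1, and take the ratio. ∎

Part (i) and Theorem 2 give
$$I_N(d)\ge\kappa_N(1)\,d=d\sum_{j\ge1}\frac{N^{-j}}{j(j+1)}\ge\frac d{2N}.$$
With $M_c=\lfloor\sqrt M\rfloor$, the largest value allowed in [1], the critical sample size in (iii) is $\exp\{(2I_N(d)+o(1))R\}$. On the exponential scale, this is the square of the size needed without clipping.

Finally, $\kappa_N(\beta)=\frac\beta{2N}(1+O(1/N))$. The constant for adaptive filters is therefore optimal up to a factor $1+O(1/N)$.

### 5.2. A linear Gaussian model

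The hypothesis of Theorem 4 can be checked without any stability theory. Let $x_n=ax_{n-1}+\nu_n$ and $y_n=x_n+e_n$, with Gaussian $x_0$ and independent $\nu_n\sim\mathcal N(0,s^2)$, $e_n\sim\mathcal N(0,1)$, where $s>0$.

Given $x_0$, the innovations are obtained from $x_{1:R}$ by an affine map whose matrix has norm at most $1+|a|$. So the prior covariance of $x_{1:R}$ has eigenvalues $\lambda_j\ge\lambda=s^2/(1+|a|)^2$. In the same eigenbasis, the posterior variances are $\lambda_j/(1+\lambda_j)$.

Evaluate the Gaussian integral that defines $D_\rho$, and discard the nonnegative term due to the means. For $0<\rho<1$,
$$D_\rho\ge\sum_{j=1}^R\frac{\log(1+\rho\lambda_j)-\rho\log(1+\lambda_j)}{2(1-\rho)}\ge R\,\frac{\log(1+\rho\lambda)-\rho\log(1+\lambda)}{2(1-\rho)},$$
because each summand increases with $\lambda_j$. Let $\rho\uparrow1$. The hypothesis of Theorem 4 then holds for every
$$0<d<\tfrac12\Big(\log(1+\lambda)-\frac{\lambda}{1+\lambda}\Big).$$
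This is true for all data records and all real $a$.

### 5.3. Residual resampling

Residual resampling keeps $\lfloor Nu_n^i\rfloor$ copies of particle $i$. It fills the remaining places by independent draws, with probabilities proportional to the fractional parts $\{Nu_n^i\}$. For multinomial resampling, (4) implies $N\operatorname{Var}W\ge D$. No positive multiple of this bound holds for the residual scheme.

**Proposition 2.** *For every integer $J\ge2$, there is a finite-state model with positive $G_n$ and $D>J^2/8$ for which residual resampling at every step gives*
$$\limsup_{N\to\infty}N\operatorname{Var}W\le26J .$$

**Proof.** The state is $(j,b_n)$. The label $j$ is uniform on $\{1,\dots,J\}$ and never changes. The $b_n$ are independent and uniform on $\{\frac12,\frac32\}$. Let $T=J^2$ and $R=JT$, and write $n=(k-1)T+t$ with $1\le t\le T$. We call $k$ the active label.

Let $\pi_0$ and $\pi_R$ be uniform on the labels. For $0<n<R$, put $\pi_n(j)=(1+1/T)^t/(4J)$ if $j\ne k$, and give the active label the remaining mass, which exceeds $\frac14$. Define
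$$G_n(j,b)=\frac{\pi_n(j)}{\pi_{n-1}(j)}\times\begin{cases}b,&j=k,\\1,&j\ne k.\end{cases}$$
These values arise from $y_n=0$ and centred Gaussian observations with suitable state-dependent variances.

The ratios telescope, so $L$ is a product of $T$ independent copies of $b_1$. Thus $\ell=1$ and $D=T\,E[b_1\log b_1]>T/8$. With $r=1$, we have $\psi_n(j)=1/(J\pi_n(j))\le4$, and $\psi_n(k)\le4/J$ for $0<n<R$.

As in [19], we add up the conditional variances of the martingale $\frac1N\sum_iz_n^i$. It starts at 1 and equals $W$ after the last propagation. Each step perturbs the state frequencies with variance $O(1/N)$. By induction on $n$, as $N\to\infty$, $\bar\omega_n\to1$ and the label frequencies after resampling tend to $\pi_n$, in probability. All quantities below are bounded, so expectations converge too.

Propagation contributes to $\lim N\operatorname{Var}W$ the amount
$$\tfrac14\pi_{n-1}(k)\psi_{n-1}(k)^2=\frac{\psi_{n-1}(k)}{4J}.$$
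This is at most $1/J^2$ if $t\ge2$, and at most 1 if $t=1$.

Resampling at time $n<R$ contributes at most the upper limit of
$$E\Big[\frac{\bar\omega_n^2}{N}\sum_i\{Nu_n^i\}\,\psi_n(\tilde x_n^i)^2\Big].$$
If $t\ge2$, inactive particles have $Nu_n^i\to1+1/T$, so together they contribute at most $16/T$. For active particles, $\{x\}\le x$ gives at most $\pi_n(k)\psi_n(k)^2\le4/J^2$. If $t=1$, the same inequality bounds the whole contribution by $\sum_j\pi_n(j)\psi_n(j)^2\le4$.

Each of the $J$ values of $k$ therefore contributes at most $21(T-1)/J^2+5\le26$. ∎

## 6. Conclusion

Exact approximation with a fixed number of particles has a cost that is bounded below by the information the data carry about the hidden path. For bounded observation densities and the multinomial filter of [1], the second moment of a weight at any given $\theta$ is inflated by at least $e^{D/N}$. If a Rényi divergence of order below one is at least $dR$ on a region, the clipped weights lose its mass whenever $M/M_c$ grows at an exponential rate below $I_N(d)$. This exponent and the moment bounds of Theorem 1(i) are attained by a single model.

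Adapting the parameter proposal or the resampling times does not remove the exponential cost. Changing the state proposal can reduce it, and Proposition 2 shows that another resampling scheme can evade the variance bound. The best bound of this kind for residual or systematic resampling remains open.
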